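# Outlier-Robust Sparse PCA with Many Spikes and the Price of Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Diakonikolas, Ge, Gupta, Kane and Soltanolkotabi showed that robust sparse PCA with one spike of strength $\rho\le1$ has a convex formulation, with error $\tilde O(\sqrt{\epsilon/\rho})$. We ask what happens when the spikes are many or strong. For $r$ spikes on $k$ of $d$ coordinates, we obtain error $O(\epsilon\log(1/\epsilon)\sqrt{1+\rho}/\rho)$ from $\tilde O((\min\{k^2,d\}+r^2)/\epsilon^2)$ samples. This error is independent of $r$ and optimal for subgaussian data. The running time is polynomial if $r=O(\log d)$, if the data are Gaussian, or if the spikes are equal and $\rho\gtrsim\sqrt\epsilon$. Low-degree polynomial tests cannot avoid the $r^2$ term. We also determine, up to a logarithm, the best guarantee of a convex objective of the reweighted second moment. It is worse than optimal by a factor $\sqrt{r(1+\rho)}$.

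## 1 Introduction

A small fraction of outliers can move the principal components of a dataset arbitrarily. Since [DKK+16], efficient estimators that withstand such outliers have been found for many high-dimensional tasks. We study PCA under the following models of corruption and of clean data.

**Definition 1.1 (Strong Contamination Model).** An *$\epsilon$-corrupted* sample consists of $n$ independent draws, of which an adversary who sees them all replaces $\epsilon n$ by points of its choice.

**Definition 1.2 (Spiked Model).** A clean sample is $\Sigma^{1/2}Z_i$, where $Z_i\in\mathbb R^d$ is centered and has identity covariance and subgaussian norm at most $\sigma$. Here $\Sigma=I+S$, where $S\succeq0$ has rank $r$ and at most $k$ nonzero rows. The nonzero eigenvalues of $S$, the *spikes*, lie in $[\rho,\kappa\rho]$. Let $\Pi$ be the projector onto the range of $S$. The *error* of a rank-$r$ projector $\hat\Pi$ is $\|\hat\Pi-\Pi\|_2$.

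We treat $\sigma$ and $\kappa$ as constants, take $\epsilon$ below a small constant, and give the algorithm $k,r,\rho,\epsilon$. Non-sparse PCA is the case $k=d$.

For $r=1$ and $\rho\le1$, Cheng et al. [CDG+22] choose sample weights $w$ by minimizing a norm of $M_w-I$, where $M_w=\sum_iw_iX_iX_i^\top$. Unlike their program for the mean, this one is convex. They set larger $\rho$ aside as the easier case. Does the problem stay convex when the spikes are many or strong? If not, what error and sample size can an efficient algorithm achieve?

### 1.1 Our Results and Contributions

Write $\delta_0=\epsilon\log(1/\epsilon)$ and
$$n_0=\frac{\min\{k^2\log d,\,d\}}{\epsilon^2},\qquad n_1=\frac{(\min\{k^2,d\}+r^2)\log^3(d/\epsilon)}{\epsilon^2}.$$

**Theorem 1.3 (Robust Sparse PCA with Many Spikes).** *Let $\rho\ge C\delta_0$ for a large constant $C$. From an $\epsilon$-corrupted sample one can compute, with probability $0.9$, a projector with error*
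$$O\big(\delta_0\sqrt{1+\rho}/\rho\big)$$

- *(a) in time $2^{O(r)}$ times a polynomial, if $n\ge n_0$;*
- *(b) in polynomial time, if $n\ge n_1$ and the clean data are Gaussian;*
- *(c) in polynomial time, if $n\ge n_1$, the spikes are equal, and $\rho\ge C\sqrt\epsilon$.*

For one spike and $\rho\le1$, part (a) improves the error $\sqrt{\delta_0/\rho}$ of [CDG+22] to $\delta_0/\rho$ with the same number of samples. Since $r\le k$, additional spikes cost only logarithmic factors over $k^2/\epsilon^2$ samples. For non-Gaussian data with many spikes that are unequal or weaker than $\sqrt\epsilon$, we do not reach this error in polynomial time.

The algorithm solves a sequence of convex programs, each depending on the last. Our second result describes what a single convex objective $g(M_w)$ can guarantee. Let $w^\star$ be uniform on the surviving clean samples. As in [CDG+22], a guarantee must cover every feasible $w$ that scores at least as well as $w^\star$.

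**Theorem 1.4 (The Price of Convexity).** *Let $S=\rho\Pi$ and $\tau=\epsilon(1+\rho)/\rho$.*

- *(a) Suppose $n\ge n_0$ and $r\tau\log(1/\epsilon)$ is below a small constant. There is an efficiently computable convex $g$ such that, with probability $0.9$, every feasible $w$ with $g(M_w)\le g(M_{w^\star})$ yields error $O(\sqrt r\,\tau\log(1/\epsilon))$. The estimate is computed from $M_w$ in polynomial time. For $k=d$ it can be the top-$r$ eigenspace of $M_w$.*
- *(b) Let $r<k$ and let $g$ be any real-valued convex function. There are a projector $\Pi$, an $O(\delta_0)$-stable clean set (Definition 2.1), an $\epsilon$-corruption, and a feasible $w$ with $g(M_w)\le g(M_{w^\star})$ such that the top-$r$ eigenspace of $M_w$ has error $\Omega(\sqrt r\,\tau)$ if $r\tau<1$, and error $1$ otherwise.*

Up to the logarithm, convexity therefore costs a factor $\sqrt{r(1+\rho)}$. It costs nothing in the regime of [CDG+22], although their particular objective does lose a power of $\epsilon/\rho$ (Proposition 5.1).

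**Theorem 1.5 (Lower Bounds).** *Let $r<k$ and $\rho\ge C\delta_0$.*

- *(a) If $\sigma$ exceeds an absolute constant, any estimator that succeeds with probability $0.9$ has worst-case error $\Omega(\delta_0\sqrt{1+\rho}/\rho)$, for every $n$ and even for equal spikes.*
- *(b) Let $s=\rho/(1+\rho)$ and $r\ge8Ds^2/\epsilon^2$. There is a testing problem that reduces to achieving error $1/2$ on Gaussian data with equal spikes, and on which degree-$D$ polynomials have advantage $o(1)$ whenever $n=o(\epsilon^2r^2/(s^4D^2))$.*

At $\rho\asymp\delta_0$, part (b) matches the term $r^2/\epsilon^2$ up to logarithms. This term is computational, since Theorem 1.3(a) uses at most $d/\epsilon^2$ samples. The other terms arise without outliers: $d/\delta_0^2$ statistically when $k=d$ [CMW15], and $k^2/\rho^2$ under the planted clique hypothesis [BR13].

**Prior Work on Robust PCA.** For one spike with $\rho\le1$ and Gaussian data, error $\tilde O(\epsilon/\rho)$ is achieved in [BDLS17, DKK+19], and $O(\epsilon/\rho)$ under Huber contamination in [DKK+24]. Treating a many-spike Gaussian model as covariance estimation takes about $d^2$ samples [DKK+16], or $k^4$ in the sparse case [BDLS17]. Depth-based estimators [CGR18] are not known to be efficient.

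For subgaussian data with arbitrary covariance, [JLT20, JKL+24] approximately maximize the captured variance. In our model this gives error $\tilde O(\sqrt{r\tau})$. Sum-of-squares methods [KS17, DHPT25] reach accuracy $\epsilon^{1-1/t}$ with $d^{O(t)}$ samples. I know of no earlier polynomial-time algorithm with error nearly linear in $\epsilon$ for all subgaussian spiked models, even when $r=1$.

Iakovidis and Pensia [IP26] observe that the stability argument of [CDG+22] uses the Hanson–Wright inequality, which fails for general subgaussian vectors. They prove stability for the semidefinite relaxation of [dGJL07] and apply it to mean estimation. We use that relaxation too.

### 1.2 Overview of Our Approach

Outliers add a positive semidefinite matrix $P$ to $M_w$. Only its off-diagonal block rotates the principal subspace, and
$$\|\Pi^\perp P\Pi\|_2^2\le\|\Pi P\Pi\|_2\,\|\Pi^\perp P\Pi^\perp\|_2 .$$
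If we knew $\Pi$ and the covariance on its range, reweighting could make the two factors $O(\delta_0(1+\rho))$ and $O(\delta_0)$. This gives the optimal error. A similar use of Cauchy–Schwarz underlies covariate filtering in regression [PJL20]. We show that an approximate $\Pi$ suffices to halve the error, by a truncated power step in the spirit of [YZ13].

To start, a convex program over a sparse version of the Fantope [VCLR13] finds a subspace of dimension $O(r)$ that nearly contains the signal. Inside it we separate true spikes from false ones using fourth moments.

The difficulty is that the adversary influences this subspace. Splitting the sample does not help, because outliers in one half may depend on clean points in the other. A union bound over subspaces costs $dr$ samples. Lemma 4.2 shows that about $d$ samples suffice if the fourth-moment certificate tolerates perturbations that are small in spectral norm.

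**Roadmap.** Section 2 sets up stability. Sections 3 and 4 prove Theorem 1.3, and Section 5 proves Theorem 1.4. The appendices contain the concentration arguments and Theorem 1.5.

## 2 Preliminaries and Background

**Notation.** We write $A\bullet A'=\operatorname{tr}(A^\top A')$, and $\|A\|_1$ for the entrywise $\ell_1$ norm. The matrix $A_T$ keeps the rows of $A$ in $T$ and zeroes the others. Put $a=1+\rho$.

Let $C_0\ge2$ be an integer constant, fixed in Section 3, and let $K=\min\{d,(C_0+1)k\}$. A *frame* is a matrix $V$ with $d$ rows, at most $C_0k$ of them nonzero, and orthonormal columns. Thus $V$ and $S$ together occupy at most $K$ rows. Put $\Pi_V=VV^\top$ and $\Pi_V^\perp=I-\Pi_V$. If $V$ has $r$ columns, its error is $\|\Pi_V-\Pi\|_2=\|\Pi^\perp V\|_2=\|\Pi_V^\perp\Pi\|_2$.

Define
$$\mathcal Y=\{Y\succeq0:\operatorname{tr}Y\le1,\ \|Y\|_1\le K\},\qquad \lambda_K(A)=\max_{Y\in\mathcal Y}Y\bullet A,\qquad \|A\|_K=\max_{Y\in\mathcal Y}\|Y^{1/2}A\|_F .$$
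The set $\mathcal Y$ contains $uu^\top$ for every $K$-sparse unit vector $u$. The following facts are immediate:

- $\|A\|_K^2=\lambda_K(AA^\top)$ and $\|AA'\|_K\le\|A\|_K\|A'\|_2$.
- $\|A\|_K\le\|A\|_2$, with equality if $A$ has at most $K$ nonzero rows.
- The norm $\|\cdot\|_K$ is *monotone*: scaling rows by numbers in $[0,1]$ does not increase it.

All our convex programs can be solved by the ellipsoid method. We treat their solutions as exact, since small additive errors are absorbed in the bounds. Running times are polynomial in $n$, $d$ and the bit length of the input.

**Sample Reweighting Framework.** The feasible weights form the set $\Delta_{n,\epsilon}$ of probability vectors with entries at most $1/((1-\epsilon)n)$. Let $G$ and $B$ index the surviving clean samples and the outliers. For weights $w$ on the corrupted sample,
$$M_w=I+S+N_w+P_w,\tag{1}$$
where
$$P_w=\sum_{i\in B}w_iX_iX_i^\top,\qquad N_w=\Sigma^{1/2}E_w\Sigma^{1/2},\qquad E_w=\sum_{i\in G}w_iZ_iZ_i^\top-I .$$
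Note that $P_w\succeq0$ and $P_{w^\star}=0$.

**Deterministic Stability Conditions.**

**Definition 2.1.** Let $\epsilon\le\delta\le1$. The clean set is *$\delta$-stable* if $|Y\bullet(\sum_{i=1}^nw_iZ_iZ_i^\top-I)|\le\delta$ for all $w\in\Delta_{n,3\epsilon}$ and $Y\in\mathcal Y$.

The next lemma is essentially in [IP26]. Appendix A gives a short proof.

**Lemma 2.2.** *If $n\ge n_0$, the clean set is $O(\delta_0)$-stable with probability $0.99$.*

From now on assume $\delta$-stability. A vector $w\in\Delta_{n,2\epsilon}$ puts mass at least $1-2\epsilon$ on $G$, and its normalized restriction to $G$ lies in $\Delta_{n,3\epsilon}$. Hence $|Y\bullet E_w|\le3\delta$ for all $Y\in\mathcal Y$.

**Lemma 2.3.** *Suppose $F_0F_0^\top\in\mathcal Y$, and $F_1$ has at most $K$ nonzero rows and $\|F_1\|_F\le t$, where $t\ge1$. Then $F=F_0+F_1$ satisfies $FF^\top\in9t^2\mathcal Y$.*

*Proof.* By scaling, take $t=1$. Let $f_i$ be the rows of $F$, and let $T$ be the row support of $F_1$. Then $\|F\|_F\le2$, so $\sum_{i\in T}\|f_i\|_2\le2\sqrt K$. Also $\sum_{i,j\notin T}|f_i^\top f_j|\le K$, so every signed sum of the rows outside $T$ has length at most $\sqrt K$. Summing over the four blocks gives $\|FF^\top\|_1\le4K+2K+2K+K$. ∎

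**Lemma 2.4.** *Let $w\in\Delta_{n,2\epsilon}$, let $V$ be an $r$-column frame with error at most $\theta$, and put $b=1+\rho\theta^2$. Then*
$$\lambda_K(\pm N_w)=O(\delta a),\qquad\lambda_K(\pm\Pi_V^\perp N_w\Pi_V^\perp)=O(\delta b),\qquad\|\Pi_V^\perp N_wV\|_K=O(\delta\sqrt{ab}).$$
*In particular, $\|U^\top N_wU\|_2=O(\delta a)$ for every frame $U$.*

*Proof.* Fix $Y\in\mathcal Y$. The matrix $\Sigma^{1/2}-I$ has the same row support as $S$, and its square is at most $S$. Applying Lemma 2.3 to $\Sigma^{1/2}Y^{1/2}$ gives the first bound.

Next let
$$F=\Sigma^{1/2}\Pi_V^\perp Y^{1/2}=Y^{1/2}+\big((\Sigma^{1/2}-I)\Pi_V^\perp-\Pi_V\big)Y^{1/2}.$$
The last term is supported on the rows of $S$ and $V$ and has Frobenius norm $O(\sqrt b)$. This gives the second bound.

For the third, take $Q\in\mathbb R^{r\times d}$ with $\|Q\|_F=1$. Put $F'=\Sigma^{1/2}VQ$ and $F_\pm=F/\sqrt b\pm F'/\sqrt a$. By Lemma 2.3, $F_\pm F_\pm^\top\in O(1)\mathcal Y$. Therefore
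$$4\operatorname{tr}(F^\top E_wF')=\sqrt{ab}\;E_w\bullet(F_+F_+^\top-F_-F_-^\top)=O(\delta\sqrt{ab}).$$
Now maximize over $Q$ and $Y$. ∎

## 3 Robust Sparse PCA with Many Spikes

Put $\zeta=\delta a/\rho$ and $\theta^\star=\delta\sqrt a/\rho$. The implied constants in Lemma 2.4 and in this section depend only on $\kappa$.

Let $\mathcal Z=\{z\in[0,1]^d:\sum_jz_j\le k\}$. Our first objective is the convex function
$$g(M)=\min\big\{\lambda_K(M-I-H):\ 0\preceq H\preceq\kappa\rho\operatorname{diag}(z),\ \operatorname{tr}H\le\kappa\rho r,\ z\in\mathcal Z\big\}.\tag{2}$$
The second depends on a frame $V$, a bound $\theta$ on its error, and an estimate $\Gamma$ of $V^\top\Sigma V$:
$$h(w)=\frac{\lambda_{\max}(V^\top M_wV-\Gamma)}{\zeta+\theta^2}+\frac{\lambda_K(\Pi_V^\perp(M_w-I)\Pi_V^\perp)}{\delta/\rho+\theta^2}.\tag{3}$$

We define the update $\mathrm{Step}(V,w)$ as follows. Form
$$J=V^\top(M_w-I)V,\qquad W=(M_w-I)VJ^{-1}.$$
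Minimize $\|\operatorname{diag}(1-z)W\|_K$ over $z\in\mathcal Z$, and set $T=\{j:z_j\ge1/2\}$. Return an orthonormal basis for the column span of $W_T$.

> **Algorithm 1: Robust sparse PCA with $r$ spikes.**
>
> 1. Minimize $g(M_w)$ over $\Delta_{n,\epsilon}$, and let $H,z$ attain (2). Let $T$ index the $\min\{d,C_0k\}$ largest entries of $z$. Let the frame $U$ hold the top $\min\{d,C_0r\}$ eigenvectors of the $T\times T$ submatrix of $H$.
> 2. Compute an estimate $\Gamma$ of $U^\top\Sigma U$. Let $V$ hold the top $r$ eigenvectors of $U(\Gamma-I)U^\top$. Set $\theta=\theta_0$.
> 3. While $\theta>C_1\theta^\star$: compute an estimate $\Gamma$ of $V^\top\Sigma V$, minimize $h$ over $\Delta_{n,\epsilon}$, replace $V$ by $\mathrm{Step}(V,w)$, and halve $\theta$.
> 4. Return $\Pi_V$.

**Theorem 3.1.** *There are constants $\theta_0,C_0,C_1,c>0$ such that the following holds. Suppose the clean set is $\delta$-stable and $\zeta\le c$. Suppose the estimate in line 2 has spectral error at most $c\rho$. Suppose each estimate in line 3 has spectral error at most $\delta a+\kappa\rho\theta^2$, after adding some multiple of $I$, whenever $V$ has error at most $\theta$. Then the output has error $O(\theta^\star)$.*

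We first analyze line 1 and the update.

**Lemma 3.2.** *Let $w\in\Delta_{n,\epsilon}$ satisfy $g(M_w)\le g(M_{w^\star})$, and form $H$ and $U$ as in line 1. Then*
$$\lambda_K(S+P_w-H)=O(\delta a),\tag{4}$$
*and $\|S-\Pi_US\Pi_U\|_2=O(\rho\sqrt{1/C_0+\zeta})$.*

*Proof.* The matrix $S$ is feasible in (2), so $g(M_{w^\star})\le\lambda_K(N_{w^\star})=O(\delta a)$. Then (1) and Lemma 2.4 give (4).

Let $u$ be a unit vector orthogonal to $U$. The trace constraint gives $u_T^\top Hu_T\le(\kappa\rho/C_0)\|u_T\|_2^2$. The same bound holds for $u_{T^c}$, because $z_j\le1/C_0$ outside $T$. Since $H\succeq0$, we get $u^\top Hu\le2\kappa\rho/C_0$.

If $\Pi_U^\perp S\Pi_U^\perp\neq0$, its top eigenvector is orthogonal to $U$ and $K$-sparse. Thus (4) gives $\|\Pi_U^\perp S\Pi_U^\perp\|_2=O(\rho/C_0+\rho\zeta)$. Finally,
$$\|S-\Pi_US\Pi_U\|_2\le2\|\Pi_U^\perp S\|_2\le2\|\Pi_U^\perp S\Pi_U^\perp\|_2^{1/2}\|S\|_2^{1/2}.\qquad∎$$

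**Lemma 3.3.** *Let $V$ be an $r$-column frame with error at most $\theta\le1/2$, and let $w\in\Delta_{n,\epsilon}$ satisfy*
$$\|V^\top P_wV\|_2\le\alpha\rho,\qquad\lambda_K(\Pi_V^\perp P_w\Pi_V^\perp)\le\beta\rho .$$
*Suppose $\alpha\ge\zeta$, $\beta\ge\delta(1+\rho\theta^2)/\rho$, and both are below a small constant. Then $\mathrm{Step}(V,w)$ is an $r$-column frame with error $O(\sqrt{\alpha\beta}+\alpha\theta)$.*

*Proof.* Let $J^\star=V^\top SV\succeq\frac34\rho I$ and $W^\star=SV(J^\star)^{-1}$. The matrix $W^\star$ has at most $k$ nonzero rows, and its columns lie in the range of $S$. Its singular values are at least $1$, since $V^\top W^\star=I$.

By Lemma 2.4, $\|J-J^\star\|_2=O(\alpha\rho)$. So $J\succeq\rho I/2$ and $\|J^{-1}-(J^\star)^{-1}\|_2=O(\alpha/\rho)$. Since also $V^\top W=I$,
$$W-W^\star=\Pi_V^\perp(N_w+P_w)VJ^{-1}+\Pi_V^\perp SV\big(J^{-1}-(J^\star)^{-1}\big).$$
We have $\|\Pi_V^\perp SV\|_2\le\kappa\rho\theta$. Lemma 2.4 gives $\|\Pi_V^\perp N_wV\|_K=O(\rho\sqrt{\alpha\beta})$. For the outliers,
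$$\|\Pi_V^\perp P_wV\|_K\le\|\Pi_V^\perp P_w^{1/2}\|_K\,\|P_w^{1/2}V\|_2\le\rho\sqrt{\alpha\beta}.$$
Hence $\eta:=\|W-W^\star\|_K=O(\sqrt{\alpha\beta}+\alpha\theta)$.

In the minimization over $z$, the indicator of the row support of $S$ has value at most $\eta$. By monotonicity, $\|W_{T^c}\|_K\le2\eta$. Also $|T|\le2k$, so $W_T-W^\star$ has at most $K$ nonzero rows and
$$\|W_T-W^\star\|_2=\|W_T-W^\star\|_K\le3\eta .$$
Thus $W_T$ has rank $r$, and its span has error at most $3\eta/(1-3\eta)$. ∎

*Proof of Theorem 3.1.* Suppose a round starts with a frame of error at most $\theta\le\theta_0$. Adding a multiple of $I$ to $\Gamma$ does not change the minimizers of $h$, so we may assume $\|\Gamma-V^\top\Sigma V\|_2=O(\rho(\zeta+\theta^2))$.

We have $0\preceq\Pi_V^\perp S\Pi_V^\perp\preceq\kappa\rho\theta^2I$. Together with (1) and Lemma 2.4, this shows that every feasible $w$ satisfies
$$h(w)=\frac{\|V^\top P_wV\|_2}{\zeta+\theta^2}+\frac{\lambda_K(\Pi_V^\perp P_w\Pi_V^\perp)}{\delta/\rho+\theta^2}\pm O(\rho).$$
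Both fractions are nonnegative and vanish at $w^\star$. So both are $O(\rho)$ at the minimizer.

Apply Lemma 3.3 with $\alpha=O(\zeta+\theta^2)$ and $\beta=O(\delta/\rho+\theta^2)$. Since $\delta/\rho\le\zeta$ and $\zeta\delta/\rho=(\theta^\star)^2$, the new error is
$$O\big(\theta^\star+\theta\sqrt\zeta+\theta^2\big).$$
This is at most $\theta/2$ when $\theta_0$ and $c$ are small and $C_1$ is large.

It remains to check the initial frame. By Lemma 3.2,
$$\|U(\Gamma-I)U^\top-S\|_2\le c\rho+O\big(\rho\sqrt{1/C_0+c}\big).$$
Choose $C_0$ large and decrease $c$. The Davis–Kahan theorem then gives initial error at most $\theta_0$. The top $r$ eigenvalues are positive, so their eigenvectors lie in the span of $U$ and form a frame. ∎

## 4 Covariance Estimation on a Data-Dependent Subspace

We now supply the estimates $\Gamma$. Constants may now depend on $\sigma$ and $C_0$.

**Proposition 4.1.** *Fix $m\le\min\{d,C_0r\}$. With probability $0.95$, the clean set is $O(\delta_0)$-stable and the following holds for every $\epsilon$-corruption and every $m$-column frame $U$. One can estimate $\Gamma^\star=U^\top\Sigma U$ in spectral norm:*

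- *(i) within $O(\delta_0a)$, in time $2^{O(m)}$ times a polynomial, if $n\ge n_0$;*
- *(ii) within $O(\sqrt\epsilon\,a)$, in polynomial time, if $n\ge n_1$;*
- *(iii) within $O(\delta_0a)$, in polynomial time, if $n\ge n_1$, the data are Gaussian, and $\Gamma^\star\succeq aI/2$.*

*Proof of Theorem 1.3.* Apply Proposition 4.1 for the two values of $m$ used by Algorithm 1. Apply Theorem 3.1 with $\delta$ a large multiple of $\delta_0$.

For (a), use (i) throughout.

For (b), line 2 uses (iii) if $\rho\le1$ and (ii) otherwise. Line 3 uses (iii), which applies because $V^\top\Sigma V\succeq(1+\frac34\rho)I$.

For (c), line 2 uses (ii), and line 3 takes $\Gamma=0$. This is allowed because, with equal spikes, $V^\top\Sigma V$ is within $\kappa\rho\theta^2$ of a multiple of $I$. ∎

Uniformity over $U$ comes from the next lemma, a matrix analogue of Chevet's inequality. Let $\mathcal U$ be the set of $d\times m$ matrices with orthonormal columns and at most $K$ nonzero rows.

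**Lemma 4.2.** *Let $\nu$ be a norm on $\mathbb R^{n\times m}$ with $\nu(A)\le\|A\|_2$ and $\nu(AO)=\nu(A)$ for all orthogonal $O$. For standard Gaussian matrices $Z\in\mathbb R^{n\times d}$ and $Z'\in\mathbb R^{n\times m}$,*
$$\mathbb E\sup_{U\in\mathcal U}\nu(ZU)\le\mathbb E\,\nu(Z')+O\Big(\sqrt{K\log^3(nd)}\Big).$$

*Proof.* Let $\mathcal Q$ be the unit ball of the dual norm. Its members have nuclear norm at most $1$, so their $j$-th singular value is at most $1/j$. Define
$$\Phi(A)=\max\{A\bullet Q:\ Q\in\mathcal Q,\ \text{column }j\text{ of }Q\text{ has length at most }1/j\text{ for all }j\}.$$
Then $\Phi\le\nu$. We may replace any pair $(U,Q)$ by $(UO,QO)$, where $O$ holds the right singular vectors of $Q$. Hence $\sup_U\nu(ZU)=\sup_U\Phi(ZU)$.

Split the columns into blocks $I_l=\{j\le m:2^{l-1}\le j<2^l\}$. Let $\Phi_l(A)$ be the expectation of $\Phi$ when all blocks after $I_l$ are replaced by fresh Gaussians. Then $\Phi_0=\mathbb E\Phi(Z')\le\mathbb E\nu(Z')$, and the last $\Phi_l$ equals $\Phi$. Put $D_l(U)=\Phi_l(ZU)-\Phi_{l-1}(ZU)$.

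For fixed $U$, the matrix $ZU$ is standard Gaussian. As a function of block $I_l$, $\Phi_l$ has mean $\Phi_{l-1}$ and Lipschitz constant at most $(\sum_{j\in I_l}j^{-2})^{1/2}\le2^{-(l-1)/2}$. By Gaussian concentration, $D_l(U)$ is centered and $O(2^{-l/2})$-subgaussian.

Moreover, $D_l(U)$ depends only on the columns of $U$ with index below $2^l$, and is $2\|Z\|_2$-Lipschitz in them. These initial segments have a $1/(nd)$-net of size $(nd)^{O(K2^l)}$. Therefore
$$\mathbb E\sup_UD_l(U)=O\Big(2^{-l/2}\sqrt{K2^l\log(nd)}+1\Big)=O\big(\sqrt{K\log(nd)}\big).$$
Sum over the $O(\log 2m)$ blocks. ∎

We apply the lemma to a perturbed version of the tensor relaxation of [BBH+12]. Let $\mathcal T$ consist of the symmetric $4$-tensors on $\mathbb R^m$ whose $m^2\times m^2$ flattening is positive semidefinite with trace at most $1$. For a matrix $A$ with rows $A_i$, define
$$\psi(A)=\max_{T\in\mathcal T}\Big(\frac1n\sum_i\langle T,A_i^{\otimes4}\rangle\Big)^{1/4},\qquad\nu_L(A)=\min_{A'}\Big\{\psi(A')+\frac L{\sqrt n}\|A-A'\|_2\Big\}.$$

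The form $x\mapsto\langle T,x^{\otimes4}\rangle$ is nonnegative. It is convex because its second derivative along $y$ is $12\langle T,(x\otimes y)^{\otimes2}\rangle\ge0$. Hence $\psi$ and $\nu_L$ are efficiently computable monotone norms, invariant under $A\mapsto AO$. Every contraction is an average of orthogonal matrices, so $\nu_L(AR)\le\nu_L(A)\|R\|_2$ for square $R$.

From here on, $Z$ and $X$ have rows $Z_i$ and $X_i$. Let $\ell=\log(1/\epsilon)$, and let $\bar t$ denote $t$ clipped to $[-10\sqrt\ell,10\sqrt\ell]$. Appendix B proves the following.

**Lemma 4.3.** *Let $n\ge n_1$. With probability $0.96$, $\sup_{U\in\mathcal U}\nu_L(ZU)=O(1)$ for $L=\epsilon^{-1/4}$. In the Gaussian case, on the same event, $\sup_{U\in\mathcal U}\nu_3(ZU)\le3^{1/4}+O(\epsilon)$, and for every $K$-sparse unit vector $y$ the numbers $t_i=Z_i^\top y$ satisfy*
$$\frac1n\sum_i\bar t_i^{\,4}=3\pm O(\epsilon\ell^2),\qquad\frac1n\sum_i\bar t_i^{\,6}\le16 .$$

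*Proof of Proposition 4.1.* All three parts use one routine. It takes a monotone norm $\nu$ and a matrix $\Gamma\succ0$ with $\|\Gamma\|_2=O(a)$. It minimizes $\nu(A)$, where
$$A=\operatorname{diag}(s)\,XU\Gamma^{-1/2},\qquad s\in[0,1]^n,\qquad\sum_is_i\ge(1-\epsilon)n .$$
It returns $\Gamma'=U^\top M_wU$, where $w\in\Delta_{n,2\epsilon}$ is uniform on $\{i:s_i\ge1/2\}$.

The indicator of $G$ is a feasible $s$. Write $\Sigma^{1/2}U=\bar U(\Gamma^\star)^{1/2}$ with $\bar U\in\mathcal U$. Monotonicity, (1) and Lemma 2.4 give
$$\nu(A)\le\nu\big(Z\bar U(\Gamma^\star)^{1/2}\Gamma^{-1/2}\big),\qquad\|\Gamma'-\Gamma^\star\|_2=O(a)\Big(\delta_0+\frac{\|A_B\|_2^2}n\Big).\tag{5}$$

*(i)* Take $\Gamma=aI$ and a $1/2$-net $\mathcal N$ of the unit sphere in $\mathbb R^m$ of size at most $5^m$. Let
$$\nu(A)=2\max_{v\in\mathcal N}\ \max_{|R|=\epsilon n}\|(Av)_R\|_2 ,$$
so that $\|A_B\|_2\le\nu(A)$. Apply stability to the uniform weights on $[n]$ and on $[n]\setminus R$. This gives $\sum_{i\in R}(Z_i^\top y)^2=O(\delta_0n)$ for all $K$-sparse unit vectors $y$. By (5), $\nu(A)^2=O(\delta_0n)$, and (i) follows.

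*(ii)* Write $|x|_j=(\frac1n\sum_i|x_i|^j)^{1/j}$. When $\nu=\nu_L$, let $A'$ attain the minimum defining $\nu_L(A)$, and set $p=\psi(A')$ and $q=\|A-A'\|_2/\sqrt n$. For a unit vector $v$, put $x=Av$ and $x'=A'v$. Taking $T=v^{\otimes4}$ shows $|x'|_4\le p$, and clearly $|x-x'|_2\le q$. By Hölder's inequality,
$$|x_B|_2\le\epsilon^{1/4}|x'_B|_4+q.\tag{6}$$
Take $\Gamma=aI$ and $L=\epsilon^{-1/4}$. The right side of (6) is then at most $\epsilon^{1/4}\nu_L(A)=O(\epsilon^{1/4})$, by (5) and Lemma 4.3. This proves (ii).

*(iii)* We whiten repeatedly, as in [CDGW19], starting from the output of (ii). Suppose $\|\Gamma-\Gamma^\star\|_2\le\gamma a$ with $\gamma=O(\sqrt\epsilon)$. Then $\|\Gamma^{-1/2}\Gamma^\star\Gamma^{-1/2}-I\|_2=O(\gamma)$. Run the routine with $\nu_3$, and put $\xi=\gamma+\epsilon\ell^2$. By (5) and Lemma 4.3,
$$p+3q\le3^{1/4}+O(\xi).\tag{7}$$

We show that the clean points use almost all of this allowance. For $i\in G$ we have $x_i=\omega s_it_i$, where $\omega=1\pm O(\gamma)$ and $t_i=Z_i^\top y$ for a $K$-sparse unit vector $y$. Since $\sum_{i\in G}s_i\ge(1-2\epsilon)n$ and $\bar t_i^{\,4}=O(\ell^2)$, Lemma 4.3 and Hölder's inequality give
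$$3-O(\xi)\le\frac1n\sum_{i\in G}\bar t_i^{\,3}x_i\le(3+O(\xi))^{3/4}|x'_G|_4+4q .$$
Thus $|x'_G|_4+2q\ge3^{1/4}-O(\xi)$. As $|x'_G|_4\le p$, comparison with (7) gives $q=O(\xi)$ and
$$|x'_B|_4^4\le p^4-|x'_G|_4^4=O(\xi).$$

By (5) and (6), the new value of $\gamma$ is $O(\delta_0+\sqrt{\epsilon\xi}+\xi^2)\le O(\delta_0)+\gamma/2$. After $O(\ell)$ rounds, $\gamma=O(\delta_0)$. ∎

## 5 Convex Formulations

*Proof of Theorem 1.4(a).* Take $g$ from (2) with $\kappa=1$, and take $\delta=O(\delta_0)$ from Lemma 2.2. Let $v$ be a unit vector in the range of $\Pi$. By (4),
$$(\rho-v^\top Hv)+v^\top P_wv=O(\delta a).$$
Both terms are nonnegative. Hence $\|\Pi P_w\Pi\|_2=O(\delta a)$, and the trace constraint gives $\operatorname{tr}(\Pi^\perp H\Pi^\perp)=O(r\delta a)$.

By Lemma 2.3, $\Pi^\perp Y\Pi^\perp\in9\mathcal Y$ for $Y\in\mathcal Y$. So (4) also gives $\lambda_K(\Pi^\perp P_w\Pi^\perp)=O(r\delta a)$. The triangle inequality for $\|P_w^{1/2}\|_K$ now yields $\lambda_K(P_w)=O(r\delta a)$.

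Since $r\zeta$ is small, $U^\top M_wU$ is a valid estimate in line 2 of Algorithm 1. From the resulting frame, iterate $\mathrm{Step}(\cdot,w)$ with this same $w$. If $V$ has error at most $\theta$, then
$$\|P_w^{1/2}V\|_2\le\|P_w^{1/2}\Pi\|_2+\theta\sqrt{\lambda_K(P_w)},\qquad\lambda_K(\Pi_V^\perp P_w\Pi_V^\perp)\le9\lambda_K(P_w).$$
Lemma 3.3 applies with $\alpha=O(\zeta+r\zeta\theta^2)$ and $\beta=O(r\zeta)$. The next error is $O(\sqrt r\,\zeta+r\zeta\theta)$, so the error contracts geometrically to $O(\sqrt r\,\zeta)$.

For $k=d$ this is ordinary subspace iteration on $M_w-I$. It converges to the top-$r$ eigenspace, because $\|M_w-I-S\|_2=O(r\zeta\rho)$. ∎

The lower bound places the corrupted second moment in the convex hull of valid covariances. A threshold of order $1/r$ also appears in noiseless subspace recovery in dimension $r+1$ [HM13].

*Proof of Theorem 1.4(b).* Work in the first $r+1$ coordinates, and extend all second-moment matrices by the identity. The matrices $\Sigma_u=aI-\rho uu^\top$, for unit vectors $u$, are valid covariances. Choose $u$ maximizing $g(\Sigma_u)$. For any $\Omega\succeq0$ of trace $1$, the matrix $M=aI-\rho\Omega$ is an average of such covariances. Hence $g(M)\le g(\Sigma_u)$.

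Let the clean set consist of $N$ copies of $\Sigma_u^{1/2}\{\pm1\}^d$, taking $\epsilon$ rational and $\epsilon N$ an integer. It is $O(\delta_0)$-stable by the argument of Appendix A, with no sampling error. The adversary replaces $\epsilon N$ whole copies, so $M_{w^\star}=\Sigma_u$. It can make the uniform weights yield any $M\succeq(1-\epsilon)\Sigma_u$. This condition is equivalent to
$$\Omega\preceq R:=\tau I+(1-\epsilon)uu^\top .$$

If $r\tau\ge1$, take $\Omega=(I-uu^\top)/r$. Then $u$ is the top eigenvector of $M$, while $\Pi u=0$. The error is $1$.

If $r\tau\le1/4$, then $t=\operatorname{tr}R-1$ lies in $[r\tau,1/2]$. Pick a unit vector $v\perp u$ and set
$$y=\sqrt{t-\tau/2}\;u+\sqrt{\tau/2}\;v,\qquad\Omega=R-yy^\top .$$
Then $\operatorname{tr}\Omega=1$. Also $\Omega\succeq0$, because $y^\top R^{-1}y\le t+1/2\le1$. Since $u^\top\Omega u\in[1/2,1]$ and $\tau\le1/4$, the top eigenvector of $\Omega$ lies in the plane of $u$ and $v$. Its angle $\phi<\pi/4$ with $u$ satisfies
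$$\tan2\phi\ge2|u^\top\Omega v|\ge\sqrt r\,\tau .$$
The top-$r$ eigenspace of $M$ is the orthogonal complement of this eigenvector, so its error is $\sin\phi=\Omega(\sqrt r\,\tau)$.

If $1/4<r\tau<1$, use the matrix $M$ constructed for $\epsilon/4$. ∎

A sharper analysis of the original objective could not have given error $\delta/\rho$.

**Proposition 5.1.** *Let $d=k=2$ and $C\epsilon\le\rho\le1$, so that the objective of [CDG+22] is $\|M_w-I\|_F$. There is an $\epsilon$-corruption of an $O(\epsilon)$-stable set on which, for every minimizer $w$, the top eigenvector of $M_w$ has error $\Omega((\epsilon/\rho)^{3/4})$.*

*Proof.* Take equally many copies of the four points $(\pm\sqrt{1+\rho},\pm1)$. Reweighting changes only the off-diagonal second moment, and by $O(\epsilon)$. Put $t=\frac12\sqrt{\rho/\epsilon}$. Replace an $\epsilon$-fraction of each kind of point by $(\sqrt{\rho+1/2},\sqrt{1+t})$.

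If $w$ puts mass $\beta$ on the outliers, then $M_w-I$ has diagonal $(\rho-\beta/2,\ \beta t)$ and off-diagonal entry $\Theta(\beta\sqrt t)$. The squared objective is therefore at least $\rho^2-\beta\rho$. At the uniform weights it equals
$$(\rho-\epsilon/2)^2+\epsilon\rho/4+O(\epsilon^2t)\le\rho^2-\epsilon\rho/2 .$$
So every minimizer has $\beta\ge\epsilon/2$. Its top eigenvector is rotated by $\Omega(\epsilon\sqrt t/\rho)=\Omega((\epsilon/\rho)^{3/4})$. ∎

## References

- [BBH+12] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. STOC 2012.
- [BDLS17] S. Balakrishnan, S. Du, J. Li, A. Singh. Computationally efficient robust sparse estimation in high dimensions. COLT 2017.
- [BR13] Q. Berthet, P. Rigollet. Computational lower bounds for sparse PCA. arXiv:1304.0828.
- [CDG+22] Y. Cheng, I. Diakonikolas, R. Ge, S. Gupta, D. Kane, M. Soltanolkotabi. Outlier-robust sparse estimation via non-convex optimization. NeurIPS 2022; arXiv:2109.11515.
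- [CDGW19] Y. Cheng, I. Diakonikolas, R. Ge, D. Woodruff. Faster algorithms for high-dimensional robust covariance estimation. COLT 2019.
- [CGR18] M. Chen, C. Gao, Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. Ann. Statist., 2018.
- [CMW15] T. Cai, Z. Ma, Y. Wu. Optimal estimation and rank detection for sparse spiked covariance matrices. Probab. Theory Related Fields, 2015.
- [dGJL07] A. d'Aspremont, L. El Ghaoui, M. Jordan, G. Lanckriet. A direct formulation for sparse PCA using semidefinite programming. SIAM Review, 2007.
- [DHPT25] I. Diakonikolas, S. Hopkins, A. Pensia, S. Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. STOC 2025.
- [DKK+16] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS 2016.
- [DKK+19] I. Diakonikolas, S. Karmalkar, D. Kane, E. Price, A. Stewart. Outlier-robust high-dimensional sparse estimation via iterative filtering. NeurIPS 2019.
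- [DKK+24] I. Diakonikolas, D. Kane, S. Karmalkar, A. Pensia, T. Pittas. Robust sparse estimation for Gaussians with optimal error under Huber contamination. ICML 2024.
- [DKS17] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.
- [HM13] M. Hardt, A. Moitra. Algorithms and hardness for robust subspace recovery. COLT 2013.
- [IP26] G. Iakovidis, A. Pensia. Fast algorithms for sparse PCA and robust sparse estimation. arXiv:2609.09701.
- [JKL+24] A. Jambulapati, S. Kumar, J. Li, S. Pandey, A. Pensia, K. Tian. Black-box $k$-to-1-PCA reductions: theory and applications. COLT 2024.
- [JLT20] A. Jambulapati, J. Li, K. Tian. Robust sub-Gaussian principal component analysis and width-independent Schatten packing. NeurIPS 2020.
- [KS17] P. Kothari, D. Steurer. Outlier-robust moment-estimation via sum-of-squares. arXiv:1711.11581.
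- [MW21] C. Mao, A. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.
- [PJL20] A. Pensia, V. Jog, P.-L. Loh. Robust regression with covariate filtering: heavy tails and adversarial contamination. arXiv:2009.12976.
- [Tro16] J. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. High Dimensional Probability VII, 2016.
- [VCLR13] V. Vu, J. Cho, J. Lei, K. Rohe. Fantope projection and selection. NeurIPS 2013.
- [Ver18] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.
- [YZ13] X.-T. Yuan, T. Zhang. Truncated power method for sparse eigenvalue problems. JMLR, 2013.

## A Omitted Proofs in Section 2

*Proof of Lemma 2.2.* For $Y\in\mathcal Y$, put $y_i=Z_i^\top YZ_i\ge0$. Its mean is $\operatorname{tr}Y$. Diagonalizing $Y$ shows that its subexponential norm is $O(1)$. Choose $t=O(\log(1/\epsilon))$ so that $\mathbb E(y_i-t)_+\le\epsilon$ for all $Y$.

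Any $w\in\Delta_{n,3\epsilon}$ satisfies $(1-3\epsilon)w_i=(1-b_i)/n$ for some $b\in[0,1]^n$ with $\sum_ib_i=3\epsilon n$. Hence
$$(1-3\epsilon)\Big|\sum_iw_iy_i-\operatorname{tr}Y\Big|\le\Big|\frac1n\sum_iy_i-\operatorname{tr}Y\Big|+3\epsilon(1+t)+\frac1n\sum_i(y_i-t)_+ .$$

Let $R=\frac1n\sum_i\pm Z_iZ_i^\top$, with independent random signs. By symmetrization and contraction, the expected supremum of the right side over $Y$ is $O(\delta_0+\mathbb E\sup_Y|Y\bullet R|)$.

Now $|Y\bullet R|\le\min\{K\max_{j,l}|R_{jl}|,\ \|R\|_2\}$. Bernstein's inequality, with a union bound over the entries or over a net of the sphere, gives
$$\mathbb E\sup_Y|Y\bullet R|=O\Big(\sqrt{\min\{K^2\log d,\,d\}/n}\Big)=O(\epsilon).$$
Markov's inequality completes the proof. ∎

## B Omitted Proofs in Section 4

We use two published inequalities.

- **Sums of positive matrices** [Tro16]. For independent positive semidefinite $N\times N$ matrices $R_i$,
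$$\Big(\mathbb E\big\|\textstyle\sum_iR_i\big\|_2\Big)^{1/2}\le\big\|\textstyle\sum_i\mathbb ER_i\big\|_2^{1/2}+O\Big(\sqrt{\log(2N)\,\mathbb E\max_i\|R_i\|_2}\Big).$$
- **Talagrand's comparison inequality** [Ver18, Section 8.6]. The expectation of any seminorm of a centered vector with subgaussian norm $\sigma$ is at most $O(\sigma)$ times its expectation for a standard Gaussian vector. Its use for transferring moment certificates is due to [DHPT25].

*Proof of Lemma 4.3.* The assumption $n\ge n_1$ gives $(K+m^2)\log^3(nd)=O(\epsilon^2n)$.

Let $Z'$ be standard Gaussian with rows $z_i\in\mathbb R^m$. Put $\iota=\operatorname{vec}(I)$ and $\chi_i=\operatorname{vec}(z_iz_i^\top-I)$. For $T\in\mathcal T$, symmetry gives $\iota^\top T\iota=\operatorname{tr}T\le1$. Expanding $(\chi_i+\iota)^\top T(\chi_i+\iota)$ yields
$$n\,\psi(Z')^4\le\Big\|\sum_i\chi_i\chi_i^\top\Big\|_2+2\Big\|\sum_i\chi_i\Big\|_2+n .$$
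We have $\mathbb E\chi_i\chi_i^\top\preceq2I$, $\mathbb E\max_i\|\chi_i\|_2^2=O(m^2+\log^2n)$, and $\mathbb E\|\sum_i\chi_i\|_2=O(m\sqrt n)$. The first cited inequality therefore gives $\mathbb E\psi(Z')^4\le3+O(\epsilon)$.

Apply Lemma 4.2 to the norm $\sqrt n\,\nu_L/L$. For Gaussian $Z$ and $L\ge1$, it gives
$$\mathbb E\sup_{U\in\mathcal U}\nu_L(ZU)\le3^{1/4}+O(L\epsilon).$$

This supremum is a seminorm of $Z$. In the general case, $Z$ is $O(\sigma)$-subgaussian as a vector in $\mathbb R^{nd}$, because its rows are independent. Talagrand's inequality and Markov's inequality give the claim for $L=\epsilon^{-1/4}$. For $L=3$ the supremum is $3/\sqrt n$-Lipschitz in $Z$, so Gaussian concentration gives the second claim.

Finally, $3-\epsilon\le\mathbb E\,\bar t_i^{\,4}\le3$ and $\mathbb E\,\bar t_i^{\,6}\le15$. For $j\in\{4,6\}$, the function $t\mapsto\bar t^{\,j}$ is $O(\ell^{(j-1)/2})$-Lipschitz. By symmetrization and contraction, its expected maximal deviation over $K$-sparse unit vectors is
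$$O\big(\ell^{(j-1)/2}\sqrt{K\log d/n}\big)=O(\epsilon\ell^{(j-1)/2}).$$
Markov's inequality gives the last two claims. With suitable constants, each of the four claims fails with probability at most $0.01$. ∎

## C Lower Bounds

*Proof of Theorem 1.5(a).* It suffices to take $r=1$ and $d=2$, since we can append independent Gaussian coordinates. Let $p=\epsilon/10$ and $t=p\log(1/p)$.

Define random vectors $Y_\pm$ as follows. With probability $p$, output $\sqrt{\log(1/p)}\,(1,\pm1)$ times a random sign. Otherwise output two independent signs scaled by $\sqrt{(1-t)/(1-p)}$. These vectors are $O(1)$-subgaussian, have unit variances and correlation $\pm t$, and can be coupled to differ with probability $p$.

Let $v_\pm=(\cos\phi,\pm\sin\phi)$. The matrices $\Sigma_\pm=I+\rho v_\pm v_\pm^\top$ share a diagonal $(\sigma_1^2,\sigma_2^2)$, with $\sigma_1^2\sigma_2^2\ge1+\rho$. Their correlations are $\pm\rho\sin(2\phi)/(2\sigma_1\sigma_2)$. At $\phi=\pi/4$ the magnitude is $\rho/(2+\rho)\ge t$, so some $\phi\in(0,\pi/4]$ makes it equal to $t$.

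For this $\phi$, the vector $\operatorname{diag}(\sigma_1,\sigma_2)Y_\pm$ has covariance $\Sigma_\pm$. It is $O(1)$-subgaussian after whitening, because $t\le1/2$. The two projectors are at distance
$$\sin2\phi\ge2t\sqrt{1+\rho}/\rho .$$
By Markov's inequality, the adversary can turn a sample from one law into a coupled sample from the other with probability at least $0.9$. So no estimator has error below half this distance with probability $0.9$ in both cases. ∎

The last instance is a hidden-direction construction of the kind used in [DKS17, MW21]. The *advantage* of a polynomial is the difference between its means under the two hypotheses, divided by its standard deviation under the null.

*Proof of Theorem 1.5(b).* Work in $\mathbb R^{r+1}$ and let $p=\epsilon/2$. Under the null, the samples come from $\mathcal N(0,aI)$. Under the alternative, $u$ is a uniformly random unit vector and the samples come from
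$$(1-p)\,\mathcal N(0,aI-\rho uu^\top)+p\,\mathcal N\Big(0,aI+\tfrac{1-p}p\rho uu^\top\Big).$$
Except with probability $e^{-\Omega(\epsilon n)}$, this is an $\epsilon$-corrupted Gaussian sample with $\Pi=I-uu^\top$.

An estimate with error $1/2$ gives a unit vector $\hat u$ with $(\hat u^\top u)^2\ge3/4$. Divide the samples by $\sqrt a$. The fourth moment along $\hat u$ is then $3+\Omega(s^2/p)$ under the alternative and $3$ under the null. A number of fresh samples independent of $r$ decides which case holds. This is the reduction.

Let $c_j$ be the normalized Hermite coefficients of the rescaled law along $u$. The odd ones vanish. For $\mathcal N(0,1+x)$, the coefficient of degree $2j$ is $\binom{2j}j^{1/2}(x/2)^j$. Hence $c_2=0$ and $|c_{2j}|\le2p(s/p)^j$ for $j\ge2$.

Let $u'$ be an independent copy of $u$. Expanding the likelihood ratio in Hermite polynomials shows that the best advantage in degree $D$ satisfies
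$$1+\mathrm{Adv}^2=\sum_{\alpha\in\mathbb N^n,\ |\alpha|\le D}\mathbb E\big[(u^\top u')^{|\alpha|}\big]\prod_ic_{\alpha_i}^2 .$$
For $2j\le D$ we have $\mathbb E(u^\top u')^{2j}\le(D/r)^j$. By assumption, $s^2D/(p^2r)\le1/2$. Therefore
$$1+\mathrm{Adv}^2\le\Big(1+4p^2\sum_{j\ge2}\Big(\frac{s^2D}{p^2r}\Big)^j\Big)^n\le\exp\Big(\frac{32\,ns^4D^2}{\epsilon^2r^2}\Big).\qquad∎$$
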